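# Fictitious Play with Unsynchronized Clocks for Network Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Attacker and a Defender who learn a two-action security game by stochastic fictitious play with a constant step size. On a common clock, the mean dynamic is known to lose local stability at the step size $2/(1+K)$, where $K$ is the loop gain of the best responses. In this paper, each player has her own periodic clock. We show that $2/(1+K)$ is also the exact threshold for stability under all unsynchronized clocks. For a given pair of clocks, the threshold is governed by the arithmetic of the ratio of the periods. It has order $K^{-1/2}$ for rational ratios and is $K^{-3/4+o(1)}$ for almost every ratio, and we determine its extreme exponents for every irrational ratio. For almost every ratio we also obtain the sharp constant, and show that stability is then lost and regained in a growing number of narrow windows.

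## I. Introduction

Fictitious play (FP) allows an Attacker and a Defender to adapt to each other without knowing each other's payoffs. Each player estimates the frequencies of her opponent's actions and plays a smoothed best response to the estimate. Nguyen, Alpcan, and Başar [1] proposed a time-invariant frequency update (TIFU-FP), in which every new observation receives the same weight $\eta$. They found that the mean dynamic is locally stable for $\eta<\eta_0=2/(1+K)$ and unstable above this value. The gain $K$ is large when the best responses are only lightly smoothed.

One of the reasons given in [1] for a constant weight is that opponents in a network need not share a clock. The analysis there nevertheless assumes that they do. We therefore ask: *which step sizes are stable when each player updates on her own periodic clock?*

It turns out that lack of synchronization never lowers the threshold (Theorem 1). How much it raises the threshold depends on the continued fraction of the ratio of the periods $T_1,T_2$ (Theorem 2). The reason is that the estimates rotate about the equilibrium, and this rotation can resonate with the beat between $n_1$ ticks of one clock and $n_2$ ticks of the other. The resonance is located at

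$$\eta\approx\frac{\pi\,|n_1T_1-n_2T_2|}{\sqrt{KT_1T_2}},$$

and it overcomes the damping when $K\eta>\pi(n_1+n_2)$. Theorem 3 makes this precise.

Background on FP can be found in [2]. The closest results on games compare simultaneous and alternating gradient play [3], [4]. In our notation, [4] gives step sizes of order $K^{-1}$ and $K^{-1/2}$ for these two schedules. More general asynchronous play is treated in [5] under a dominance condition that limits the coupling between the players. Desynchronized linear systems, including the use of continued fractions to test a given two-component system, go back to [6], [7]. We borrow the block recursion and its conserved commutator from the theory of Sturmian Schrödinger operators [8]. Our windows are analogues of the spectral gaps of quasiperiodic chains [9]. For the Fibonacci Hamiltonian, the weak-coupling size of a gap with a *fixed* label is found in [10]. Here the labels grow with $K$, and all of them have to be compared with the damping at once. To our knowledge, the resulting thresholds are new.

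Section II describes the model. Section III establishes the clock-independent threshold and the order of the threshold for given clocks. Section IV locates the resonances. An example is worked out in Section V, and Section VI concludes.

## II. Fictitious Play with Unsynchronized Frequency Update

### A. Static Games

Player $P_i$, $i=1,2$, has a $2\times2$ payoff matrix $M_i$, whose rows are her own actions, and an entropy weight $\tau_i>0$. We identify a mixed strategy with the probability of its first action. The best response $\beta_i(r)$ is the first component of the soft-max of $M_i(r,1-r)^T/\tau_i$.

**Assumption 1** (as in [1]). $M_1^{11}<M_1^{21}$, $M_1^{12}>M_1^{22}$, $M_2^{11}>M_2^{21}$, and $M_2^{12}<M_2^{22}$.

Then $\beta_1'<0<\beta_2'$, and there is a unique equilibrium $\bar r_i=\beta_i(\bar r_{-i})$ [1, Proposition 1]. The gain is

$$K=-\beta_1'(\bar r_2)\,\beta_2'(\bar r_1)>0 .$$

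### B. Mean Dynamic with Two Clocks

Let $r_i$ be the estimated frequency of $P_i$. At each tick of clock $i$, the opponent observes an action drawn from $\beta_i(r_{-i})$ and gives it the weight $\eta\in(0,1)$. With $\lambda=1-\eta$, the mean dynamic is

$$r_i\leftarrow\lambda r_i+\eta\,\beta_i(r_{-i})\quad\text{at each tick of clock } i. \tag{1}$$

Clock $i$ has period $T_i$ and an arbitrary offset. Identical clocks give the dynamic of [1]. We assume instead that the clocks are *unsynchronized*, meaning that they have no common tick. We normalize $T_1=1-\alpha$ and $T_2=\alpha$, so that clock 1 produces a fraction $\alpha$ of all ticks.

A step size is *stable* if the equilibrium of (1) is locally exponentially stable, and *unstable* if the equilibrium is not Lyapunov stable. The threshold is

$$\eta_*=\sup\{\bar\eta\le1:\text{ every }\eta<\bar\eta\text{ is stable}\}.$$

After the deviations from equilibrium are rescaled, the two updates have the Jacobians

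$$A_1=\begin{pmatrix}\lambda&-c\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\c&\lambda\end{pmatrix},\qquad c=\eta\sqrt K. \tag{2}$$

Uniform exponential decay of the linearization implies stability. Both updates are local diffeomorphisms, so finitely many initial ticks may be discarded. We write $\hat A_i=A_i/\sqrt\lambda$, which has determinant one. For a block $W$ of consecutive ticks, $\hat W$ denotes the corresponding product of these matrices. Finally, we set

$$E_1=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

## III. Analysis

### A. Step Sizes That Are Stable for All Clocks

**Theorem 1.** *If $\eta<\eta_0=2/(1+K)$, then $\eta$ is stable for every pair of unsynchronized clocks. If $\eta>\eta_0$, then $\eta$ is unstable for some such pair.*

*Proof.* If $T_1=NT_2$, one period has the matrix $A_2^NA_1$. As $N\to\infty$, its determinant tends to $0$ and its trace to $\lambda-\eta K$. For $\eta>\eta_0$ this limit is below $-1$, which proves the second claim.

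Now let $\gamma=\eta/\eta_0<1$. By symmetry, assume that $T_1/T_2=N+f$ with an integer $N\ge1$ and $0\le f<1$. Rescale the linear updates to $x\leftarrow\lambda x-\eta Ky$ and $y\leftarrow\lambda y+\eta x$. We sample just before each tick of clock 1, and a prime denotes the next sample.

Let $\phi\in(0,1)$ be the time since the last tick of clock 2, in units of $T_2$. Before the next sample, clock 2 ticks $N+e$ times, where $e=\lfloor\phi+f\rfloor$, and $\phi'=\phi+f-e$. With $w=x-y$ and $a=\lambda^{-N-e}-1$, we have

$$y'=y+aw',\qquad(1+a)w'=\lambda w-2\gamma y. \tag{3}$$

For bounded functions $u,v$ of $\phi$, consider

$$V=\gamma y^2+2\gamma v\,yw+(u-\lambda v)w^2 .$$

Eliminating $y$ and $y'$ by (3) gives

$$V-V'=uw^2-Bww'+(C-u')w'^2+(1-\gamma)\,a(a+2v')\,w'^2,$$

$$B=\lambda a+\lambda v'+(1+a)v,\qquad C=a+(1+\lambda-a)v'.$$

The pair $(w,w')$ determines the state. Hence $V$ and $V-V'$ are uniformly positive definite, and stability follows, provided that:

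- (L1) $u$, $u-\lambda v-v^2$, and $a+2v'$ have positive lower bounds;
- (L2) $B^2\le4u(C-u')$.

*Case $N\ge2$.* Take $\sigma=\eta\lambda^{N-1}$, $v=-\sigma(1-\phi)$, and $u=B/2$. Since $\sigma\le\eta\lambda$ and $\lambda^2a\ge\eta(1+\lambda)$, we obtain

$$B\ge(\lambda-\sigma)a-\sigma(1+\lambda)\ge\eta^2,\qquad a+2v'\ge\eta^2,\qquad-\lambda v-v^2\ge0.$$

This is (L1). Let $a_-<a_+$ be the two values of $a$. Then $\lambda a_+=a_-+\eta$ and $a_+-a_-\ge\sigma$. Using $v\le0$ and $v'-v=\sigma(f-e)$, we get

$$\begin{aligned}
2C-B-B'&=(2-\lambda)a-\lambda a'+(v'-v)-\lambda(v''-v')-av-(2a+a')v'\\
&\ge[(2-\lambda)a-\sigma e]-\lambda[a'-\sigma e']\\
&\ge(2-\lambda)a_--\lambda(a_+-\sigma)=\eta(\lambda^{-N}-2+\lambda^N)\ge0.
\end{aligned}$$

This is (L2).

*Case $N=1$.* Take

$$\psi=\phi-\tfrac12-\tfrac f4,\qquad v=\lambda\eta\psi,\qquad u=\tfrac\eta2U,\qquad U=1+\psi+\lambda^2(\psi+f).$$

Then $-\frac34\le\psi\le\frac12$ and $U\ge\min\{(1-\lambda^2)/2,\,1/4\}$. Since $\lambda^2\eta\le4/27$,

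$$\frac{u-\lambda v-v^2}{\eta}=\frac{1+\lambda^2f+(1-\lambda^2)\psi}2-\lambda^2\eta\psi^2\ge\frac18-\frac1{12}.$$

If $e=0$, then $|\psi'|\le\frac12$, so $a+2v'\ge\eta(1/\lambda-\lambda)$. Moreover $B=2u$, and (L2) follows from

$$2(C-u-u')=\eta^2\left[2/\lambda-4\psi'+(1+\lambda)f\right]\ge0.$$

If $e=1$, then $a\ge2\eta$, so $a+2v'\ge\eta/2$. Now $f=1+\psi'-\psi$, and $(\psi,\psi')$ lies in the triangle with vertices $(\frac12,-\frac12)$, $(\frac14,\frac14)$, $(-\frac34,-\frac34)$. Condition (L2) says that a symmetric matrix with entries affine in $(\psi,\psi')$ is positive semidefinite, so it suffices to check the vertices. Expansion gives

$$4u(C-u')-B^2=\eta^3\lambda^{-2}(UQ-\eta H^2),$$

where $U=1+\psi+\lambda^2(1+\psi')$, $H=1+\psi+\lambda+\lambda^2$, and

$$Q=2(1+\lambda)-\lambda(2+\lambda+\lambda^2)\psi-\lambda(2+3\lambda-\lambda^2)\psi'.$$

At the three vertices, in the order listed,

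$$UQ\ge\tfrac32(2+2\lambda)\ge\tfrac32H,\qquad UQ\ge\tfrac52(1+\lambda^2)\ge\tfrac54H,\qquad UQ\ge\tfrac14(1+\lambda)(2+3\lambda)\ge H.$$

Since $\eta H=1-\lambda^3+\eta\psi\le\max\{1,1+\psi\}$, condition (L2) holds at each of them. ∎

### B. Rational Clock Ratios

Rational ratios behave like alternating play.

**Proposition 1.** *For fixed $\alpha=p/q$, we have $\eta_*\asymp K^{-1/2}$ as $K\to\infty$.*

*Proof.* The ticks repeat a block $W$ of length $q$. For small $c$ and large $K$,

$$\hat W=\exp\!\big(c\,[\,pE_1+(q-p)E_2+O(c+K^{-1/2})\,]\big).$$

The exponent has zero trace and positive determinant, so the matrix of one period has spectral radius $\lambda^{q/2}<1$.

Conversely, fix $c$ and let $K\to\infty$. The determinant of that matrix tends to $1$, and its trace tends to a nonconstant polynomial $2-p(q-p)c^2+\cdots$. Any $c$ at which this polynomial exceeds $2$ in modulus gives instability for large $K$. ∎

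### C. Reduction for Irrational Clock Ratios

From now on $\alpha$ is a fixed irrational number, on which implied constants may depend. All estimates are uniform in the offsets. We put

$$s=\sqrt{\alpha(1-\alpha)},\qquad\omega=sc,\qquad\varepsilon=s/\sqrt K,\qquad\text{so that}\quad K\eta=c^2/\eta=\omega/\varepsilon.$$

Let $p_k/q_k$ be the convergents of $\alpha$, and let $d_k=|q_k\alpha-p_k|$. The errors $q_k\alpha-p_k$ alternate in sign, and [11]

$$q_kd_{k-1}+q_{k-1}d_k=1,\qquad\frac1{2q_{k+1}}<d_k<\frac1{q_{k+1}}. \tag{4}$$

Once $k$ is chosen, we write $q,q',d,d'$ for $q_k,q_{k-1},d_k,d_{k-1}$, and set $\rho=d'/d$. The next proposition is classical in substance [7], [8].

**Proposition 2.** *After finitely many ticks, the tick sequence is a concatenation of two blocks $W,W'$ of lengths $q,q'$. For some $\theta\in[0,1)$, copy number $j\ge0$ of $W'$ is preceded by $\lfloor j\rho+\theta\rfloor$ copies of $W$. Furthermore,*

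$$\det(\hat W\hat W'-\hat W'\hat W)=-c^2(c^2+\eta^2)/\lambda^2. \tag{5}$$

*Proof.* Suppose that unsynchronized clocks with periods $T_X>T_Y$ emit blocks $X$ and $Y$. Each interval of length $T_Y$ that starts at an $X$ contains exactly one $Y$. Collapse each such interval to a point labeled $XY$. The same sequence is now emitted by unsynchronized clocks for $XY$ and $Y$, with periods $T_X-T_Y$ and $T_Y$.

This is the subtractive Euclidean algorithm. Started from $(1-\alpha,\alpha)$, it assigns the period $|n\alpha-m|$ to a block of $n$ ticks of which $m$ belong to clock 1, and it passes through every pair of consecutive convergents. This proves the first two claims.

Equation (5) holds for $\hat A_1,\hat A_2$ by (2). Each step multiplies the commutator by a matrix of determinant one. ∎

**Proposition 3.** *Let $k$ be large, $K\eta\ge1$, and $q\omega\le3/2$. There are numbers $\vartheta,\Omega,b$, continuous in $\eta$, with*

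$$\vartheta=q\omega\,(1+O(1/q)),\qquad d\,\Omega=\omega\,(1+O(1/q)),\qquad b=\frac{c^2(1+O(c^2))}{2\sin\vartheta}, \tag{6}$$

*such that the following holds for every real $\chi$. The linearized state before copy $j$ of $W'$ has a complex coordinate $z_j$, with modulus uniformly comparable to its norm, and for integers $1\le J\le1/b$,*

$$z_{j+J}=\lambda^{L/2}\left(z_j+bJZ\,\bar z_j+O(b^2J^2)|z_j|\right). \tag{7}$$

*Here $L$ is the number of intervening ticks, $|L-J/d|\le q<1/d$, and*

$$Z=\frac{e^{i\chi}}J\sum_{t=j}^{j+J-1}e^{-2it\Omega}g(t\rho+\theta),\qquad g(x)=e^{2i\vartheta(\{x\}-1/2)},$$

*where $\{x\}$ is the fractional part of $x$.*

*Proof.* In the coordinates $(x,y)$ of (2), put $z=\sqrt{1-\alpha}\,x+i\sqrt\alpha\,y$. Then $\alpha E_1+(1-\alpha)E_2$ is multiplication by $is$. Let $\xi_t$ indicate that tick $t$ belongs to clock 1, and let $E=E_1-E_2$. Since $\eta\le c^2$, the normalized matrix of tick $t$ is

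$$e^{i\omega}+c(\xi_t-\alpha)E+O(c^2).$$

The sums $S_t=\sum_{t'<t}(\xi_{t'}-\alpha)$ equal $n_1T_1-n_2T_2$, where $n_i$ counts the ticks of clock $i$, so $|S_t|\le1$. The changes of variables $I+cS_tE$ turn every factor into $e^{i\omega}+O(c^2)$. As $q=O(1/c)$, it follows that

$$\hat W=e^{iq\omega}+O(c),\qquad\hat W'=e^{iq'\omega}+O(c).$$

The traceless part of $\hat W$ is therefore $\sin(q\omega)(i+O(1/q))$. Hence $\hat W=\cos\vartheta+\mathcal J\sin\vartheta$, where $\mathcal J^2=-I$, $\mathcal J=i+O(1/q)$, and $\vartheta=q\omega+O(c)$. The matrix $(I-\mathcal Ji)/2=I+O(1/q)$ conjugates $\hat W$ to $e^{i\vartheta}$. Since $\hat W'-I=O(q\omega)$, this conjugation changes $\hat W'$ by $O(c)$. Having determinant one, $\hat W'$ takes the form

$$z\mapsto e^{i\vartheta'}\left(\sqrt{1+b^2}\,z+be^{i\chi_0}\bar z\right),\qquad\vartheta'=q'\omega+O(c),\quad b\ge0.$$

The commutator of these two maps has determinant $-4b^2\sin^2\vartheta$, so (5) gives the formula for $b$. We set $\Omega=\vartheta'+\rho\vartheta$, and (4) gives the formula for $\Omega$.

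Before copy $j$ of $W'$, rotate the frame by $\Phi+j\vartheta'+\vartheta\lfloor j\rho+\theta\rfloor$. For a suitable constant $\Phi$, the normalized map from this copy to the next becomes

$$z\mapsto\sqrt{1+b^2}\,z+b\,e^{i\chi}e^{-2ij\Omega}g(j\rho+\theta)\,\bar z .$$

Composing $J$ of these maps gives (7). The bound on $L$ follows from $q'+\rho q=1/d$. ∎

Note that $b=O(\omega/q)$ tends to zero as $k\to\infty$. The ratio of damping to forcing is

$$G=\frac\eta{2bd}=(1+o(1))\frac{\varepsilon\sin\vartheta}{\omega d}. \tag{8}$$

From (7) and $1-\eta L\le\lambda^L\le e^{-\eta L}$ we obtain two inequalities:

$$|z_{j+J}|\le\exp\!\left(bJ|Z|-\tfrac12\eta L+O(b^2J^2)\right)|z_j|, \tag{9}$$

$$\operatorname{Re}z_{j+J}^2-\operatorname{Re}z_j^2\ge\left(2bJ\operatorname{Re}Z-\eta L-O(b^2J^2+bJ\eta L)\right)|z_j|^2. \tag{10}$$

If the coefficient in (10) is at least some $\kappa>0$ for all $j$, then $\eta$ is unstable. Indeed, the nonlinear terms of (1) add only $O(|z_j|^3)$ to (10), uniformly in $j$. A positive value of $\operatorname{Re}z_j^2$ thus grows by a factor of at least $1+\kappa/2$ every $J$ copies, until the state leaves a fixed neighborhood of the equilibrium. This is Chetaev's argument.

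### D. Order of the Threshold

**Theorem 2.** *Let $\alpha$ be irrational. For all sufficiently large $k$ and all $K\ge1$:*

*(a) if $\sqrt K\le\frac s2\,q_kq_{k+1}$, then $\eta_*\ge\dfrac1{s\,q_k\sqrt K}$;*

*(b) if $\sqrt K\ge40s\,q_kq_{k+1}$, then $\eta_*\le\dfrac{16}{s\,q_{k+1}\sqrt K}$.*

*Proof.* (a) Let $\omega\le1/q$. If $K\eta<1$, Theorem 1 applies. Otherwise, since $\varepsilon>2d/q$, (6) and (8) give $G\ge2\sin1-o(1)>3/2$. Apply (9) with $J=1$ to $n$ successive copies of $W'$. The exponents sum to at most $nb(1-G+O(b))+\eta q/2$, so $\eta$ is stable.

(b) By Borel's theorem [11], one of any three consecutive convergents satisfies $q_jd_j<1/\sqrt5$. Take the largest such $j\le k$. For $j<i\le k$ we have $q_{i+1}<1/d_i\le\sqrt5q_i$, so $d_j<5/q_{k+1}$. Also $d_j/q_j\ge d_k/q_k>20\varepsilon$.

We use Proposition 3 at the index $j$, for $3d\le\omega\le3.2d$. On this interval $K\eta\ge1$, $\vartheta<1.45$, and $G\le1/20+o(1)$. By (6) and continuity, $\Omega=\pi$ at some point of the interval. At this point, with $J=1$ and $\chi=0$,

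$$\operatorname{Re}Z\ge\cos\vartheta>0.12,\qquad\eta L\le2\eta/d=4bG.$$

The coefficient in (10) is at least $b(0.04-o(1))$, so this step size is unstable. It satisfies $\omega\le16/q_{k+1}$. ∎

Recall that the irrationality exponent of $\alpha$ is $\mu=1+\limsup(\log q_{k+1}/\log q_k)\in[2,\infty]$. It equals $2$ for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational [11].

**Corollary 1.** *For irrational $\alpha$,*

$$\liminf_{K\to\infty}\frac{\log(1/\eta_*)}{\log K}=\frac12+\frac1{2\mu},\qquad\limsup_{K\to\infty}\frac{\log(1/\eta_*)}{\log K}=1-\frac1{2\mu}.$$

*Moreover, $\eta_*\asymp K^{-3/4}$ if and only if $\alpha$ has bounded partial quotients.*

*Proof.* Put $X=1/\varepsilon$ and $\omega_*=s\sqrt K\eta_*$. For the least $k$ with $X\le q_kq_{k+1}/2$, we have $q_{k-1}q_k<2X$, and (a) gives

$$\omega_*\ge1/q_k\ge X^{-1+1/\mu-o(1)}.$$

For the greatest $k$ with $X\ge40q_kq_{k+1}$, we have $X<40q_{k+1}q_{k+2}$, and (b) gives

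$$\omega_*\le16/q_{k+1}\le X^{-1/\mu+o(1)}.$$

Along indices that realize $\mu$, part (b) at $X=40q_kq_{k+1}$ and part (a) at $X=q_kq_{k+1}/2$ show that both exponents are attained.

If $q_{k+1}/q_k$ is bounded, the two bounds in terms of denominators have order $X^{-1/2}$. Otherwise $\omega_*\sqrt X\ge\sqrt{q_{k+1}/(2q_k)}$ is unbounded along $X=q_kq_{k+1}/2$. ∎

## IV. Resonant Step Sizes

In this section we assume $\mu=2$, that is, $|n\alpha-m|\ge n^{-1-o(1)}$. We describe stability on a range that extends a power of $K$ beyond the threshold. For integers $n\ge1$ and $m$, define

$$\eta_{n,m}=\frac{\pi|n\alpha-m|}{s\sqrt K}.$$

These are the resonances of Section I, with $n_1=m$ and $n_2=n-m$.

**Theorem 3.** *Let $\mu=2$ and $0<\delta<1$. For all sufficiently large $K$:*

*(a) if $\eta\le K^{-0.74}$ is not stable, then $|\eta/\eta_{n,m}-1|\le K^{-1/5}$ for some pair with $K\eta_{n,m}\ge(1-\delta)\pi n$;*

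*(b) if $\eta_{n,m}\le K^{-0.74}$ and $K\eta_{n,m}\ge(1+\delta)\pi n$, then some $\eta$ with $|\eta/\eta_{n,m}-1|\le K^{-1/5}$ is unstable.*

*Proof.* By Theorem 1, we need only consider $K\eta\ge1$. Throughout, $\omega\le K^{-0.24}$, so $\varepsilon/\omega^2\ge s\,\omega^{1/12}$. Let $\omega_0=\omega$ in (a). In (b), let $\omega_0=\pi|n\alpha-m|$, and consider $|\omega/\omega_0-1|\le K^{-1/5}$.

Choose the largest $k$ with $q_k\omega_0\le1$. Since $\mu=2$,

$$q=\omega^{-1+o(1)},\quad d<\omega_0,\quad\vartheta=\omega^{o(1)},\quad b=\omega^{2+o(1)},\quad G\ge\omega^{1/12+o(1)}.$$

We take $J=\lceil1/\omega\rceil$. Then $bJ=o(G)$ and $\eta L=(2+o(1))bJG$, so (9) and (10) reduce the problem to comparing $Z$ with $G$.

*Evaluation of $Z$.* Let $\|\cdot\|$ denote the distance to the nearest integer. For $1\le t\le J$, let $h$ be the integer nearest to $t\rho$. Then $d\|t\rho\|=|td'-hd|$ is the distance from $(tq'+hq)\alpha$ to an integer, and $0<tq'+hq\le2t/d$. Thus

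$$\|t\rho\|\ge\omega^{o(1)}/t. \tag{11}$$

The Fourier coefficients of $g$ are

$$g_l=\frac{\sin\vartheta}{\vartheta-\pi l}.$$

We replace $g$ by its Fejér mean of order $N=\lceil\omega^{-1/4}\rceil$. As $g$ is Lipschitz except for a jump at the integers, the error at $x$ is

$$O\!\left(\min\left\{1,\frac1{N\|x\|}\right\}+\frac{\log N}N\right).$$

By (11), the $J$ sample points are $\omega^{o(1)}/J$-separated modulo one. The average error is therefore at most $\omega^{1/4-o(1)}$.

Let $l$ minimize $\|l\rho-\Omega/\pi\|$ over $|l|<N$. By (11), this distance is at least $\omega^{o(1)}/N$ for every other index. Summing geometric series, we see that the other indices together contribute at most $\omega^{-o(1)}N^2/J$. Removing the Fejér weight from the remaining term costs $|lg_l|/N=O(1/N)$. Uniformly in $j$, we obtain

$$Z=e^{i\chi+2\pi il\theta}\,\frac{g_l}J\sum_{t=j}^{j+J-1}e^{2\pi it(l\rho-\Omega/\pi)}+O(\omega^{1/5}), \tag{12}$$

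and the error is $o(G)$.

*Strength of a resonance.* Consecutive convergents form a basis of $\mathbb Z^2$. The relations $n=hq-lq'$ and $m=hp_k-lp_{k-1}$ therefore define a bijection between the integer pairs $(l,h)$ and $(n,m)$. By (4),

$$ld'+hd=\pm(n\alpha-m),\qquad q(ld'+hd)-l=nd, \tag{13}$$

where the sign depends only on $k$. For the rest of the proof we allow $(n,m)$ to be replaced by $(-n,-m)$.

Suppose that

$$\Omega/\pi=l\rho+h+O(\omega^{0.9}). \tag{14}$$

Then (6) and (13) give

$$\omega=\pi|n\alpha-m|\,(1+O(\omega^{0.9})),\qquad\vartheta-\pi l=\pi nd+O(\omega^{0.9}). \tag{15}$$

Since $|\vartheta-\pi l|\ge\vartheta=\omega^{o(1)}$, the last error is relatively negligible, and in particular $n\ne0$. With (8), we conclude that

$$\frac{|g_l|}G=(1+o(1))\frac\omega{\pi|n|\varepsilon}=(1+o(1))\frac{K\eta}{\pi|n|}. \tag{16}$$

*Part (a).* If $\eta$ is not stable, (9) forces $|Z|>(1-\delta/2)G$ for some $j$. By (12) and $|g_l|\le1$,

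$$|g_l|\ge(1-\delta/2-o(1))G,\qquad\|l\rho-\Omega/\pi\|=O(1/(JG))=O(\omega^{0.9}).$$

Thus (14) holds for some $h$. Since $\omega^{0.9}\le K^{-0.216}$, the claim follows from (15) and (16).

*Part (b).* Choose $l,h$ with $ld'+hd=\omega_0/\pi$. By hypothesis $|n|\le\omega_0/\varepsilon$, so (13) gives $|l|\le1+\omega_0^2/\varepsilon<N$. By (6) and continuity, there is $\omega=\omega_0(1+O(1/q))$ with $d\,\Omega=\omega_0$. At this step size $\Omega/\pi=l\rho+h$ exactly, so $l$ is the index in (12), and every term of the sum equals one. For a suitable $\chi$, (16) gives

$$\operatorname{Re}Z=|g_l|+o(G)\ge(1+\delta-o(1))G\quad\text{for all } j.$$

Instability follows from (10). ∎

Define

$$D(x)=\min\{|n\alpha-m|:\ n\ge1,\ m\in\mathbb Z,\ |\alpha-m/n|\ge x\}.$$

**Corollary 2.** *Let $\mu=2$ and $0<\delta<1$. For large $K$,*

$$(1-K^{-1/5})\,D((1-\delta)\varepsilon)\le\frac{s\sqrt K}\pi\,\eta_*\le(1+K^{-1/5})\,D((1+\delta)\varepsilon).$$

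*The stable step sizes in $(0,K^{-0.74})$ form a set with at least $K^{0.01-o(1)}$ connected components. They fill all but a fraction at most $K^{-0.18+o(1)}$ of this interval.*

*Proof.* The inequality $K\eta_{n,m}\ge t\pi n$ is equivalent to $|\alpha-m/n|\ge t\varepsilon$. For the largest $k$ with $d_k/q_k\ge2\varepsilon$, we have $\eta_{q_k,p_k}=K^{-3/4+o(1)}$. This lies in the range of Theorem 3, and the bounds on $\eta_*$ follow. The first $K^{0.01-o(1)}$ multiples of $(q_k,p_k)$ also satisfy the hypotheses of Theorem 3(b).

The pairs in Theorem 3(a) have $n=O(K^{0.26})$. Their values $\eta_{n,m}$ are therefore at least $K^{-0.76-o(1)}$ apart, while the windows around them have length $O(K^{-0.94})$. The windows are thus disjoint, and their total length is at most $K^{-0.92+o(1)}$. ∎

**Remark 1.** The exponents $0.74$ and $1/5$ were chosen for convenience and are not optimized. The proofs use only the smoothness of the updates and the Jacobians (2), so they apply to any smooth responses with slopes of opposite signs.

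## V. An Example

Consider the two-node game

$$M_2=-M_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\tau_1=\tau_2=\tau<1,$$

for which $K=\tau^{-2}$. Equal periods with different offsets give alternating play. The matrix $A_2A_1$ has trace $2\lambda-c^2$ and determinant $\lambda^2$, so it is stable exactly when $c<1+\lambda$.

Now let $T_1/T_2$ be the golden ratio $\varphi$, so that $\alpha=\varphi^{-2}$ and $s=\varphi^{-3/2}$. A minimizer in $D(x)$ is a best one-sided approximation of $\alpha$. Otherwise it would split into two pairs with smaller errors of the same sign, one of which is admissible. For this $\alpha$, such approximations have Fibonacci denominators $F_k$ and errors $\varphi^{-k}$.

Hence, for small $x$, $D(x)=\varphi^{-k}$, where $k$ is the largest index with $\varphi^{-k}\ge xF_k$. Using $F_k\sim\varphi^k/\sqrt5$ and letting $\delta\to0$ in Corollary 2, we obtain

$$\liminf_{K\to\infty}K^{3/4}\eta_*=\pi\,5^{-1/4}\varphi^{3/4},\qquad\limsup_{K\to\infty}K^{3/4}\eta_*=\pi\,5^{-1/4}\varphi^{7/4}.$$

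The three schedules compare as follows.

| Clocks | Stability threshold |
|---|---|
| Common clock [1] | $2\tau^2/(1+\tau^2)$ |
| Golden ratio, as $\tau\to0$ | oscillates between about $3.01\,\tau^{3/2}$ and $4.88\,\tau^{3/2}$ |
| Alternating | $2\tau/(1+\tau)$ |

## VI. Conclusions

We have determined how the local stability of TIFU-FP depends on the players' clocks. The synchronous threshold is exactly the one that is safe for all unsynchronized periodic clocks. For almost every ratio of the periods, the true threshold is $K^{-3/4+o(1)}$, and it marks the first of many narrow resonances. These results concern the mean dynamic near the equilibrium. The effect of sampling noise on the resonances remains open, as do the cases of unequal step sizes and of clocks that share only some of their ticks.
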